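# Low-Rank Discriminant Analysis without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis can be trained by gradient descent on a rank-$d$ factor of the precision matrix. The cross-entropy is then non-convex, and existing landscape guarantees require a well-conditioned loss or a large rank. We show that neither is needed for $K$ Gaussian classes in $p$ dimensions with an arbitrary common covariance and means of affine rank $r$, provided that the sample size $n$ exceeds $p+K$ by logarithmic factors and no class is very rare. After adding learned intercepts and a small trace penalty, with high probability every second-order critical point of the empirical objective is a global minimum once $d>r+r/\log n$. Every such point estimates the class posteriors with squared Hellinger error at most $r(p+K)/n$ up to logarithms, however large $d$ is. We then treat smooth convex losses with bounded gradient and two free factors, when all but $r$ feature directions are independent Gaussian noise. With a penalty above the noise level, a rank of order $r\log\kappa$ excludes spurious local minima from any norm ball on which the loss has condition number $\kappa$. The order for unstructured convex losses is $r\kappa^2$. A Gaussian example shows that the logarithm is necessary.

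## 1 Introduction

Linear discriminant analysis (LDA), due to Fisher (1936), classifies an observation by its Mahalanobis distance to each class mean. For Gaussian classes with a common covariance, the Bayes rule uses only $r$ linear features, where $r$ is the affine rank of the means. With many classes, $r$ can be far smaller than both the dimension $p$ and the number of classes $K$.

Shen and Dong (2025) proposed LDA with gradient optimization (LDA-GO), whose cross-entropy path writes the precision matrix as $LL^\top$ with $L\in\mathbb R^{p\times d}$ and trains $L$ directly. They aim at two guarantees: local minima should be global once $d$ reaches the intrinsic rank, and the excess risk should scale with that rank. Convexity in the precision matrix does not give the first, and Section 3.1 shows that the unpenalized loss has spurious local minima for every $d<p$. General theory offers little help, because the rank it requires grows quadratically with the condition number of the loss, and cross-entropy has no finite global condition number.

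Our starting point is that the data can force *every critical point* to have low rank. A subspace of dimension above $r$ contains a direction of pure noise, and a suitable penalty makes such directions incompatible with stationarity. A rank-deficient second-order critical point is then globally optimal by a classical argument.

We develop this idea in two settings. For LDA-GO with learned intercepts and a trace penalty, under the Gaussian model with $n$ above $p+K$ by logarithmic factors, Theorems 1 and 2 give both guarantees in finite samples. They use estimated means and need no curvature or eigengap assumption. The main step compares a critical point with an *indefinite* precision matrix. For general smooth convex losses with two free factors and Gaussian noise features, Theorems 3 and 4 show that the singular values of bounded critical points decay geometrically and then vanish. The resulting rank requirement is logarithmic in the condition number, and Theorem 5 shows that this order is sharp.

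Section 2 reviews the background, Section 3 defines the objectives, and Section 4 states the results. The proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2 Background

### 2.1 Linear Discriminant Analysis

In the Gaussian model, the pairs $(x_i,y_i)$, $i\le n$, are independent, with $\mathbb P(y=k)=\pi_k$ and $x\mid y=k\sim\mathcal N(\mu_k,\Sigma)$, where $\Sigma\succ0$. We write $\hat\pi_k$ and $\hat\mu_k$ for the sample proportions and class means, and

$$\hat\Sigma=\frac1{n-K}\sum_{i=1}^n(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^\top .$$

Let $\bar\mu=\sum_k\pi_k\mu_k$ and $\Sigma_b=\sum_k\pi_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top$. The *Fisher eigenvalues* $\theta_1\ge\dots\ge\theta_p\ge0$ are the eigenvalues of $\Sigma^{-1}\Sigma_b$, and exactly $r$ of them are positive. Put

$$\Delta=\max_k\|\Sigma^{-1/2}(\mu_k-\bar\mu)\|,\qquad \tau=\frac{p+K+\log n}{n}.$$

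For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. A *critical point* has zero gradient. A *second-order critical point* also has a positive semi-definite Hessian, so every local minimum is one.

### 2.2 Related Methods

**Metric learning.** Training a low-rank metric by cross-entropy around fixed class means goes back at least to Mensink et al. (2013). Hu (2026) gives a posteriori optimality bounds for low-rank metric updates.

**Factorizations of large rank.** The factored approach is due to Burer and Monteiro (2003). Rank-deficient second-order critical points are globally optimal (Bach et al., 2008; Journée et al., 2010), and we use this fact. Rank deficiency is usually obtained by counting constraints (Boumal et al., 2016) or, for softmax models, by taking $d>K$ (Zhu et al., 2021).

**Well-conditioned losses.** Guarantees near the true rank typically assume restricted isometry (Ge et al., 2017). The closest results to ours concern the matrix Lasso: under restricted isometry, McRae (2024) proves low solution rank and a benign landscape, and McRae and Zhang (2026) give sharp guarantees. For a general convex loss with condition number $\kappa$ and a positive semi-definite minimizer of rank $r$, Zhang (2022) shows that $d>(\kappa-1)^2r/4$ suffices and that this order is necessary. We replace conditioning by a statistical assumption on the irrelevant features.

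**Irrelevant features.** Li and Duan (1989) used Jensen's inequality to show that population minimizers of convex losses ignore noise directions. Mousavi-Hosseini et al. (2023) prove approximate convergence to the relevant subspace for two-layer networks with weight decay. Our results are exact rank bounds for empirical critical points.

## 3 Method

### 3.1 Precision Parametrization

For a symmetric matrix $\Omega$ and $b\in\mathbb R^K$, define

$$q_{\Omega,b}(k\mid x)\propto\exp\big(x^\top\Omega\hat\mu_k+b_k\big),\qquad \mathcal L(q)=-\frac1n\sum_{i=1}^n\log q(y_i\mid x_i),$$

$$J(\Omega,b)=\mathcal L(q_{\Omega,b})+\lambda\operatorname{tr}(\hat\Sigma\Omega).\tag{1}$$

We minimize $J(LL^\top,b)$ over $L\in\mathbb R^{p\times d}$ and $b$. The cross-entropy path of LDA-GO has $\lambda=0$ and $b_k=\log\hat\pi_k-\frac12\hat\mu_k^\top\Omega\hat\mu_k$. The penalty is a multiple of the trace term in the Gaussian negative log-likelihood.

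**The penalty cannot be dropped.** Take two classes of equal size, with $\delta=\hat\mu_1-\hat\mu_2\ne0$, overall mean $\bar x$ and total sample covariance $\hat T\succ0$. The log-odds are $c^\top L^\top(x-\bar x)+b_0$, where $c=L^\top\delta$ and $b_0$ is the intercept, which is zero in LDA-GO. Locally uniformly in $L$,

$$\mathcal L=\log2-\tfrac14\|c\|^2+\tfrac18\big(c^\top L^\top\hat TLc+b_0^2\big)+o\big(\|c\|^2+b_0^2\big).$$

So for every $d<p$, any $L$ with $L^\top\delta=0$ and $L^\top\hat TL\succ2I$, together with $b_0=0$, is a local minimum that guesses at random. It is not global, because a small $L$ with $c\ne0$ does better. Yet rank one represents every two-class rule in this family. Theorem 2 of Shen and Dong (2025) therefore fails when its $r^*$ is the least rank of a minimizer.

### 3.2 General Losses

Outside the Gaussian model there is no reason to tie the class weights to the class means, so we also study two free factors $L\in\mathbb R^{p\times d}$ and $A\in\mathbb R^{K\times d}$. Let $X\in\mathbb R^{n\times p}$ be the centered data matrix, and let $F$ be a convex function of the $n\times K$ matrix of scores. It need not be a sum over observations. The objective is

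$$F\big(XLA^\top/\sqrt n\big)+\frac\lambda2\Big(\frac1n\|XL\|_F^2+\|A\|_F^2\Big).\tag{2}$$

Let $Q$ be an orthonormal basis of the column space of $X$, and put $f(W)=F(QW)$. The surjective linear substitution $L\mapsto Q^\top XL/\sqrt n$ turns (2) into

$$g(L,A)=f(LA^\top)+\frac\lambda2\big(\|L\|_F^2+\|A\|_F^2\big).\tag{3}$$

It preserves critical points, second-order critical points and local minima. The convex counterpart of (3) is $f(W)+\lambda\|W\|_*$, which penalizes the singular values of the fitted scores, as in Chen et al. (2013).

### 3.3 Computation

Let $\hat M$ have rows $\hat\mu_k^\top$, let $X_w$ have rows $(x_i-\hat\mu_{y_i})^\top$, and let $\mathcal R_{ik}=\mathbf 1[y_i=k]-q_{LL^\top,b}(k\mid x_i)$. For centered data, the gradient of $J(LL^\top,b)$ in $L$ is

$$-\frac1n\big(X^\top\mathcal R\hat ML+\hat M^\top\mathcal R^\top XL\big)+\frac{2\lambda}{n-K}X_w^\top X_wL .$$

It costs $\mathcal O(nd(p+K))$ operations and, as in LDA-GO, forms no $p\times p$ matrix.

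## 4 Theoretical Analysis

We state five results, the first two for objective (1) and the others for objective (2). Unless indicated otherwise, $C$ and $C_0$ are absolute constants, and $C$ may change between occurrences. Define the effective rank

$$d_\lambda=\max\Big\{j\in\{0,\dots,p\}:\ \sum_{i=1}^j\frac{\lambda}{\theta_i+\tau}\le300\,j\Big\}.$$

**Theorem 1 (Global Optimality under the Gaussian Model).** *Assume the Gaussian model, with $n\pi_k\ge C_0\log n$ for all $k$ and*

$$C_0\,\tau\log(n+\Delta)\le\lambda\le1 .$$

*With probability at least $1-1/n$, the following hold simultaneously for all $d$.*

1. *Every critical point of $J(LL^\top,b)$ has $\operatorname{rank}L\le d_\lambda$.*
2. *If $d>d_\lambda$, every second-order critical point minimizes $J(\Omega,b)$ over all $\Omega\succeq0$ and all $b$.*

*Moreover, $d_\lambda\le r(1+600\tau/\lambda)\le r+r/\log n$, and $d_\lambda\le2\,\#\{i:\theta_i>\lambda/1200\}$.*

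In particular, $d=r+1$ suffices whenever $r<\log n$ or $\lambda>600r\tau$. The last bound needs no exact low-rank structure, since only Fisher eigenvalues of order at least $\lambda$ count. For $d>d_\lambda$, every non-global critical point has a direction of negative curvature. This is the property used to show that randomly initialized gradient descent avoids such points (Lee et al., 2016).

We next bound the risk. Let $q^*$ be the true posterior. For a new observation $x$, put

$$\mathcal H(q)=\mathbb E_x\sum_k\Big(\sqrt{q(k\mid x)}-\sqrt{q^*(k\mid x)}\Big)^2 .$$

Let $\mathcal E(q)$ be the misclassification probability of $\arg\max_kq(k\mid x)$ minus the Bayes error.

**Theorem 2 (Excess Risk of Every Local Minimum).** *Under the assumptions of Theorem 1, with probability at least $1-2/n$, for every $d>d_\lambda$ the posterior $\hat q$ of every second-order critical point satisfies*

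$$\mathcal H(\hat q)\le C\Big(\lambda+\sum_{i=1}^p\min\{\theta_i,\lambda\}\Big)\le C(r+1)\lambda .$$

*Also $\mathcal E(\hat q)\le2\sqrt{\mathcal H(\hat q)}$. If the means are distinct, then $\mathcal E(\hat q)\le C_*\mathcal H(\hat q)$, where $C_*$ depends only on $K$, the priors and the pairwise Mahalanobis distances.*

At the smallest admissible $\lambda$, the bound on $\mathcal H$ is $r(p+K)/n$ up to logarithms. It does not grow with $d$, and it depends on the class separation only through $\log(n+\Delta)$.

These two theorems use the fact that the posterior is correctly specified. For a general loss we use a different property: the gradient is small along any noise direction that the current fit does not use. The next result is deterministic.

**Theorem 3 (Rank of Critical Points for Convex Losses).** *Let $f$ be convex and twice continuously differentiable, with $\beta$-Lipschitz gradient. Let it be $\alpha$-strongly convex on $\{\|W\|_*\le B\}$, where $\alpha=0$ is allowed, and put*

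$$\kappa=\min\{\beta/\alpha,\ \beta B/\lambda\}.$$

*Let $(L,A)$ be a critical point of (3) such that $W=LA^\top$ has $\|W\|_*\le B$. Suppose that, for some $\varepsilon>0$ and some subspace $S$ of dimension at most $r$, where $r\ge1$,*

$$\big\|\nabla f(W-vv^\top W)^\top v\big\|\le\varepsilon\quad\text{for every unit vector }v\perp S,\tag{4}$$

*and that $\rho=\lambda/\varepsilon\ge2$. Then the singular values of $W$ satisfy $\sigma_{i+r}\le\rho^{-2}\sigma_i$ for all $i$, and*

$$\operatorname{rank}W\le mr\quad\text{for every integer }m\ge1\text{ with }\rho^{2m}>4\kappa .$$

*If $d>mr$ for such an $m$ and $(L,A)$ is second-order critical, then it is a global minimum of (3), and $W$ minimizes $f+\lambda\|\cdot\|_*$.*

When $f\ge0$, the choice $B=f(0)/\lambda$ covers all critical points. Condition (4) holds for a broad class of data.

**Theorem 4 (Gaussian Noise Features).** *Let $n\ge2p$ observations be i.i.d. Suppose that, after an unknown invertible affine map, $x=(s,z)$, where $s\in\mathbb R^r$ with $r\ge1$, the law of $(s,y)$ is arbitrary, and $z\sim\mathcal N(0,I_{p-r})$ is independent of $(s,y)$. Let $F$ depend on the data only through $(s_i,y_i)_{i\le n}$. Suppose that $F$ satisfies the assumptions on $f$ in Theorem 3, and that $\|\nabla F(Z)\|\le1$ for $\|Z\|_*\le B$. Put $\Lambda=\log(n+\beta B)$ and*

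$$\varepsilon_0=\sqrt{\frac{p+rK\Lambda}{n}},\qquad\varepsilon_1=\sqrt{\frac{d(p+K)\Lambda}{n}} .$$

*With probability at least $1-1/n$, every critical point with $\|W\|_*\le B$ satisfies (4) with*

$$\varepsilon=C\min\{\varepsilon_1,\ \varepsilon_0+\beta B\varepsilon_1^2\}.$$

This allows heavy tails, mixtures and unequal covariances inside the signal subspace. It also allows Gaussian covariates with any response that depends on $r$ linear features.

**Misspecified cross-entropy.** Suppose every class occurs, and let $\hat\Pi=\operatorname{diag}(\hat\pi_k)$. Let $2F(Z)$ be the average cross-entropy of the logits $\sqrt n\,Z\hat\Pi^{-1/2}$, minimized over intercepts. The intercept equations give the matrix $P$ of fitted probabilities the column means $\hat\pi_k$, so $P^\top P\preceq n\hat\Pi$. The one-hot label matrix $Y$ has $Y^\top Y=n\hat\Pi$. Hence $\nabla F=(P-Y)\hat\Pi^{-1/2}/(2\sqrt n)$ has norm at most one everywhere.

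Since $0\le F$ and $F(0)\le\log n$, we may take $\beta=B=n$ when $\lambda\ge n^{-1/2}$. Under the data assumptions of Theorem 4, it follows that with probability at least $1-1/n$ all second-order critical points are global, provided that

$$d\ge3r\log_2n\qquad\text{and}\qquad\lambda\ge C\sqrt{d(p+K)\log n/n}.$$

Our last theorem shows that the logarithm in Theorem 3 is unavoidable, even for weighted least squares with Gaussian data.

**Theorem 5 (Necessity of the Logarithm).** *Fix $r\ge2$, $m\ge1$ and $\rho\ge2$, and let $d=(r-1)(m+1)$ and $K=d+1$. There are a matrix $H\succ0$ with condition number at most $(C\rho)^{2m}$, a matrix $\Theta\in\mathbb R^{K\times r}$ and a covariance $\Psi\preceq I_K$ with the following property. Put $\varepsilon=\sqrt{p/n}$ and $\lambda=\rho\varepsilon$. Draw $x\sim\mathcal N(0,I_p)$ and $y=\varepsilon\Theta x_{1:r}+\xi$, with independent $\xi\sim\mathcal N(0,\Psi)$. With $Y$ the matrix of responses, let*

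$$F(Z)=\tfrac12\operatorname{tr}(ZHZ^\top)-\langle Y,Z\rangle/\sqrt n .$$

*As $p\to\infty$ with $n\ge2p$, with probability tending to one, (4) holds for all $W$ at level $(1+o(1))\varepsilon$, and (2) has a local minimum that is not global.*

Thus, under (4), a rank above $mr$ suffices when $\kappa<\rho^{2m}/4$, while rank $(r-1)(m+1)$ can fail when $\kappa\le(C\rho)^{2m}$. For $r\ge2$ and $\kappa\ge(C\rho)^2$, the worst-case threshold under (4) is therefore of order $r\log\kappa/\log\rho$.

## 5 Conclusion

We showed that a penalty calibrated to the noise bounds the rank of critical points in low-rank discriminant analysis. Under the Gaussian model, LDA-GO with learned intercepts and a trace penalty has no spurious local minima just above the true rank, and its risk scales with that rank. For general smooth convex losses with Gaussian noise features, the required rank is logarithmic in the condition number, and this order cannot be improved.

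Several questions remain. First, the results need $n>p$, so they do not cover the undersampled experiments of Shen and Dong (2025). Second, we do not know whether Theorem 1 holds at exactly $d=r$, or with the plug-in intercepts. Third, we have not optimized constants and logarithms, or bounded the number of gradient steps.

## References

Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

Boumal, N., Voroninski, V., and Bandeira, A. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.

Burer, S. and Monteiro, R. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95.

Chen, K., Dong, H., and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 100.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7.

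Ge, R., Jin, C., and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*.

Hu, E. (2026). When is a low-rank metric update globally optimal? arXiv:2611.41457.

Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20.

Lee, J., Simchowitz, M., Jordan, M., and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17.

McRae, A. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Mensink, T., Verbeek, J., Perronnin, F., and Csurka, G. (2013). Distance-based image classification: Generalizing to new classes at near-zero cost. *IEEE TPAMI*, 35.

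Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., and Erdogdu, M. (2023). Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*.

Shen, C. and Dong, Y. (2025). Linear discriminant analysis with gradient optimization. arXiv:2506.06845.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.

# APPENDIX

## A Proofs

We use two standard concentration bounds. The singular values of an $N\times N'$ standard Gaussian matrix, $N\ge N'$, lie within $\sqrt{N'}+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$. A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $u$ in absolute value with probability at most $2e^{-Nu^2/2}$. We write $\hat{\mathbb E}$ for the sample average.

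### A.1 Proof of Theorem 1

We bound the objective at a critical point from below by the loss of the true posterior on its range. We then bound it from above using an indefinite competitor.

*Normalization.* An invertible affine change of the features is absorbed by a smooth invertible change of $(L,b)$ that preserves rank. So assume $\Sigma=I$ and $\bar\mu=0$. Take $C_0\ge1200$ large. The assumptions then force $n$ to be large and $\tau$ to be small.

Put $e_k=\hat\mu_k-\mu_k$. Given the labels, the vectors $\sqrt{n\hat\pi_k}\,e_k$ are independent standard Gaussians, and $(n-K)\hat\Sigma$ is Wishart. By the Chernoff bound and the singular value bound, with probability at least $1-1/(2n)$,

$$\tfrac12\pi_k\le\hat\pi_k\le2\pi_k,\qquad\tfrac12I\preceq\hat\Sigma\preceq2I,\qquad\max_i\|x_i\|\le n+\Delta,\qquad\sum_k\hat\pi_ke_ke_k^\top\preceq6\tau I .$$

On this event,

$$\sum_k\hat\pi_k\hat\mu_k\hat\mu_k^\top\preceq4\Sigma_b+12\tau I\preceq12(\Sigma_b+\tau I).\tag{5}$$

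*A likelihood identity.* For any means $\nu=(\nu_1,\dots,\nu_K)$, define

$$w_\nu(x)=\sum_k\pi_ke^{x^\top\nu_k-\|\nu_k\|^2/2},\qquad\gamma_\nu(k\mid x)=\frac{\pi_ke^{x^\top\nu_k-\|\nu_k\|^2/2}}{w_\nu(x)} .$$

Thus $w_\nu$ is the mixture density relative to $\mathcal N(0,I)$, and $\gamma_\mu=q^*$. For an orthogonal projector $P$, the true posterior of $y$ given $Px$ is $\gamma_{P\mu}$. Averaging within classes gives

$$\mathcal L(\gamma_\nu)-\mathcal L(\gamma_{\nu'})=\frac12\sum_k\hat\pi_k\big(\|\hat\mu_k-\nu_k\|^2-\|\hat\mu_k-\nu_k'\|^2\big)+\hat{\mathbb E}\log\frac{w_\nu}{w_{\nu'}} .\tag{6}$$

*Uniform bounds on likelihood ratios.* This step is the usual net argument for sieve likelihoods (see Wong and Shen, 1995). For $1\le j\le p$, let $U\in\mathbb R^{p\times j}$ have orthonormal columns. Let $a_1,\dots,a_K\in\mathbb R^j$ and $b\in\mathbb R^K$ have entries bounded by $R=(n+\Delta)^4$. Put $P=UU^\top$, $\nu_k=Ua_k$ and $q(k\mid x)\propto\exp(x^\top\nu_k+b_k)$. Let $\psi(x,y)$ be any of

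$$\frac{q(y\mid x)}{\gamma_{P\mu}(y\mid x)},\qquad\frac{w_\nu(x)}{w_{P\mu}(x)},\qquad\frac{w_\nu(x)}{w_\mu(x)},\qquad e^{\mathcal H(q)/2}\sqrt{\frac{q(y\mid x)}{q^*(y\mid x)}} .\tag{7}$$

The first three are likelihood ratios for $y$ given $Px$, for $Px$, and for $x$, so they have mean one. The fourth has mean $e^{\mathcal H/2}(1-\mathcal H/2)\le1$. For fixed parameters, Markov's inequality therefore gives $\mathbb P(n\hat{\mathbb E}\log\psi>u)\le e^{-u}$.

Log-sum-exp is 1-Lipschitz in the maximum norm. Hence $\mathcal H(q)$, and $\log\psi$ on $\{\|x\|\le n+\Delta\}$, are $R^{C}$-Lipschitz in the at most $2j(p+K)$ parameters. A net inside the parameter set, of size $\exp\{Cj(p+K)\log(n+\Delta)\}$, approximates $\log\psi$ within $1/n$. Take a union bound over the nets and over $j$. Outside a further event of probability $1/(2n)$,

$$\hat{\mathbb E}\log\psi\le j\eta,\qquad\eta=C_1\tau\log(n+\Delta),\tag{8}$$

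for all $j$, all parameters and all four choices of $\psi$. The constant $C_1$ does not depend on $C_0$. We take $C_0\ge2C_1$, so that $2\eta\le\lambda$.

*Critical points.* Let $(L,b)$ be critical, with $j=\operatorname{rank}L\ge1$. Put $\Omega=LL^\top$, and let $P$ project onto its range. The symmetric gradient $\Gamma=\nabla_\Omega J$ satisfies $\Gamma P=0$, and $\nabla_bJ=0$. Since $J$ is jointly convex on the space of *all* symmetric matrices and intercepts,

$$J(\Omega,b)\le J(\Omega',b')\quad\text{for all }b'\text{ and all symmetric }\Omega'=P\Omega'P.\tag{9}$$

Here $\Omega'$ need not be positive semi-definite.

Taking $(\Omega',b')=(0,0)$ gives $\operatorname{tr}\Omega\le2\lambda^{-1}\log K\le n$ and $-\log q_{\Omega,b}(y_i\mid x_i)\le n\log K$ for each $i$. Every class occurs, so $|b_k-b_l|\le n\log K+2(n+\Delta)^3\le R$. After a common shift of the intercepts, $q_{\Omega,b}$ thus belongs to the family in (7). The first ratio gives

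$$J(\Omega,b)\ge\mathcal L(q_{\Omega,b})\ge\mathcal L(\gamma_{P\mu})-j\eta .\tag{10}$$

*An indefinite competitor.* Let $D=P(\Sigma_b+\tau I)P$, let $D^+$ be its inverse on the range of $P$, and put

$$T=\frac\lambda{24}D^+,\qquad\Omega'=P-T,\qquad\nu_k=\Omega'\hat\mu_k,\qquad b'_k=\log\pi_k-\tfrac12\|\nu_k\|^2 .$$

Then $q_{\Omega',b'}=\gamma_\nu$. Also $\|T\|\le n$, so $\|\nu_k\|\le R$. By orthogonality,

$$\|\hat\mu_k-\nu_k\|^2=\|(I-P)\hat\mu_k\|^2+\|T\hat\mu_k\|^2\le\|\hat\mu_k-P\mu_k\|^2+\|T\hat\mu_k\|^2 .$$

Combining (5), (6) and the second ratio in (7) yields

$$\mathcal L(\gamma_\nu)\le\mathcal L(\gamma_{P\mu})+6\operatorname{tr}(TDT)+j\eta .$$

The penalty of the competitor is at most $\lambda(2j-\frac12\operatorname{tr}T)$. Substituting into (9) and (10),

$$\frac{\lambda^2}{96}\operatorname{tr}D^+=\frac\lambda2\operatorname{tr}T-6\operatorname{tr}(TDT)\le2j\lambda+2j\eta\le3j\lambda .$$

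By interlacing, the $i$th largest eigenvalue of $D$ is at most $\theta_i+\tau$. So $\sum_{i\le j}\lambda/(\theta_i+\tau)\le288j$, and $j\le d_\lambda$.

*Global optimality.* If $d>d_\lambda$, there is a unit vector $c$ with $Lc=0$. Replacing $L$ by $L+tuc^\top$ replaces $\Omega$ by $\Omega+t^2uu^\top$. At a second-order critical point this gives $u^\top\Gamma u\ge0$ for every $u$. The relations $\Gamma\succeq0$, $\Gamma\Omega=0$ and $\nabla_bJ=0$ are the optimality conditions of the convex problem.

*Bounds on $d_\lambda$.* Put $j=d_\lambda$. Since $\theta_i=0$ for $i>r$, we have $(j-r)\lambda/\tau\le300j$. Hence

$$j\le\frac r{1-300\tau/\lambda}\le r\Big(1+\frac{600\tau}\lambda\Big)\le r+\frac r{\log n}.$$

Let $r_\lambda=\#\{i:\theta_i>\lambda/1200\}$. For $i>r_\lambda$ we have $\theta_i+\tau\le\lambda/600$. So $600(j-r_\lambda)\le300j$, which gives $j\le2r_\lambda$. ∎

### A.2 Proof of Theorem 2

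We keep the normalization and the events of A.1.

*Comparison with the leading Fisher directions.* Let $s=\max\{1,\#\{i:\theta_i>\lambda\}\}$, and let $P$ project onto the top $s$ eigenvectors of $\Sigma_b$. Put $\nu_k=P\hat\mu_k$ and $\mu_k^\perp=(I-P)\mu_k$. Then

$$\|\hat\mu_k-\nu_k\|^2-\|\hat\mu_k-\mu_k\|^2\le\|\mu_k^\perp\|^2+2\langle\mu_k^\perp,e_k\rangle .$$

Let $\omega=\sum_k\hat\pi_k\|\mu_k^\perp\|^2\le2\sum_{i>s}\theta_i$. Given the labels, $\sum_k\hat\pi_k\langle\mu_k^\perp,e_k\rangle$ has law $\mathcal N(0,\omega/n)$. With probability at least $1-n^{-2}$, it is at most $2\sqrt{\omega\log n/n}\le\omega+\tau$. By (6) and the third ratio in (7),

$$\mathcal L(\gamma_\nu)-\mathcal L(q^*)\le3\sum_{i>s}\theta_i+\tau+s\eta .$$

The posterior $\gamma_\nu$ is realized by $\Omega=P\succeq0$, so Theorem 1 gives $\mathcal L(\hat q)\le\mathcal L(\gamma_\nu)+2\lambda s$.

*Hellinger error.* The critical point has rank at most $d_\lambda$. The fourth ratio in (7) therefore gives

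$$\mathcal H(\hat q)\le\mathcal L(\hat q)-\mathcal L(q^*)+2\max\{1,d_\lambda\}\eta .$$

Since $2\eta\le\lambda$ and $\lambda d_\lambda\le2\lambda r_\lambda\le2400\sum_i\min\{\theta_i,\lambda\}$, the bound on $\mathcal H$ follows. By Cauchy–Schwarz, $\mathcal E(\hat q)\le\mathbb E\|\hat q-q^*\|_1\le2\sqrt{\mathcal H(\hat q)}$.

*Distinct means.* In this step, constants may depend on $K$, the priors and the distances between the means. Let $G_{kl}=\log(q^*_k/q^*_l)$, and write the error in the log-odds as

$$\delta_{kl}(x)=\log(\hat q_k/\hat q_l)-G_{kl}=a_{kl}^\top x+c_{kl},\qquad\zeta^2=\max_{k,l}\big(\|a_{kl}\|^2+c_{kl}^2\big).$$

On an event of probability at least $3/4$, all $q^*_k(x)$ exceed a positive constant. There $\min\{1,\delta_{kl}^2\}$ is at most a constant times the integrand of $\mathcal H$. For the pair attaining $\zeta$, given $y$, the variable $\delta_{kl}$ is Gaussian with second moment at least $c\zeta^2$. So $|\delta_{kl}|\ge c'\zeta$ with probability at least $3/4$. Hence $\min\{1,\zeta^2\}\le C\mathcal H(\hat q)$.

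If the Bayes rule selects $k$ and the fitted rule selects $l\ne k$, then $0\le G_{kl}\le|\delta_{kl}|$, and the conditional excess error is at most $G_{kl}$. Given $y$, the variable $G_{kl}$ is Gaussian with variance $\|\mu_k-\mu_l\|^2>0$. Write $\delta_{kl}=tG_{kl}+\delta'$ with $\delta'$ independent of $G_{kl}$, where $|t|\le C\zeta$ and $\mathbb E\delta'^2\le C\zeta^2$.

For small $\zeta$ we have $|t|\le1/2$, so this disagreement implies $0\le G_{kl}\le2|\delta'|$. Integrating against the bounded density of $G_{kl}$ and summing over pairs gives $\mathcal E(\hat q)\le C\zeta^2$. Since always $\mathcal E\le1$, we obtain $\mathcal E(\hat q)\le C\min\{1,\zeta^2\}\le C_*\mathcal H(\hat q)$. ∎

### A.3 Proof of Theorem 3

We find a noise direction among every $r+1$ consecutive singular vectors and test stationarity along it.

*Structure of critical points.* Let $G=\nabla f(W)$. Criticality means $GA=-\lambda L$ and $G^\top L=-\lambda A$, which imply $L^\top L=A^\top A$. Hence $W$ has a compact singular value decomposition $UDV^\top$ with

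$$GV=-\lambda U,\qquad G^\top U=-\lambda V,\qquad g(L,A)=f(W)+\lambda\|W\|_* .\tag{11}$$

In particular $\langle G,W\rangle=-\lambda\|W\|_*$, so convexity gives $f(W)+\lambda\|W\|_*\le f(0)$. This justifies the remark after the theorem.

*A noise direction in the range.* Let $v=Uc$ be a unit vector orthogonal to $S$. Put $W'=W-vv^\top W$, $G'=\nabla f(W')$ and $a=\|Dc\|=\|W-W'\|_F>0$. By (4) and (11),

$$\langle G-G',W-W'\rangle\le\varepsilon a-\lambda c^\top Dc .$$

The left side is at least $\alpha a^2\ge0$, because $W$ and $W'$ lie in the ball. By co-coercivity of the gradient of a smooth convex function, it is also at least $\|G-G'\|_F^2/\beta$. Moreover $\|(G-G')^\top v\|\ge\lambda-\varepsilon\ge\lambda/2$. Therefore

$$\rho\,c^\top Dc\le a,\qquad\frac{\rho^2\varepsilon}{4\beta}\le a\le\frac\varepsilon\alpha .\tag{12}$$

*Geometric decay.* Suppose $i+r\le\operatorname{rank}W$. Since $\dim S\le r$, we can choose such a $c$ supported on $\{i,\dots,i+r\}$. Then $c^\top Dc\ge\sigma_{i+r}$ and $a^2\le\sigma_i\,c^\top Dc$, so (12) gives

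$$\rho\,\sigma_{i+r}\le a\le\sigma_i/\rho .\tag{13}$$

This proves the decay, which is trivial when $i+r>\operatorname{rank}W$.

*Termination.* Suppose $\operatorname{rank}W>mr$. Apply the last step at $i=1,r+1,\dots,(m-1)r+1$, obtaining $a_1,\dots,a_m$. By (13), $a_{l+1}\le\rho^{-2}a_l$. By (12) and (13),

$$a_1\le\min\{\varepsilon/\alpha,\ B/\rho\}=\varepsilon\kappa/\beta,\qquad a_m\ge\rho^2\varepsilon/(4\beta).$$

Thus $\rho^{2m}\le4\kappa$, contrary to the choice of $m$.

*Global optimality.* If $d>mr$, then $L^\top L=A^\top A$ is singular, so $Lc=Ac=0$ for a unit vector $c$. For unit vectors $u$ and $w$, the perturbation $(tuc^\top,twc^\top)$ changes $g$ by $t^2(u^\top Gw+\lambda)+o(t^2)$. Second-order criticality gives $\|G\|\le\lambda$. With (11), this says that $-G/\lambda$ is a subgradient of the nuclear norm at $W$. So $W$ minimizes $f+\lambda\|\cdot\|_*$. This minimum bounds $g$ from below and is attained at $(L,A)$. ∎

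### A.4 Proof of Theorem 4

*A random basis.* Condition on all $(s_i,y_i)$, which fixes $F$. Choose $Q=[Q_1,Q_2]$, where $Q_1$ spans the centered signal columns. By rotation invariance of the noise columns, $Q_2$ may be taken to be a uniformly random orthonormal frame orthogonal to $Q_1$ and to the all-ones vector. Let $S$ be the coordinate subspace corresponding to $Q_1$, with projector $P_S$.

Fix a matrix $W$ and a unit vector $v\perp S$ with $W^\top v=0$. The restriction of $Q$ to $v^\perp$ determines $QW$ and $QP_SW$. Given this restriction, $Qv$ is uniform on the unit sphere of a space of dimension at least $n/2$. So for any matrix $N$ determined by the restriction and any fixed unit vector $w$,

$$\mathbb P\big(|(Qv)^\top Nw|>u\|N\|\big)\le2e^{-nu^2/4}.$$

*Nets.* Consider the triples $(W,v,w)$ as above with $\operatorname{rank}W\le d$ and $\|W\|_*\le B$. In the metric $\beta\|W-W'\|_F+\|v-v'\|+\|w-w'\|$, this set contains a $1/n$-net of size $\exp\{Cd(p+K)\Lambda\}$. Apply the tail bound with $N=\nabla F(QW)$ and with $N=\nabla F(QW)-\nabla F(QP_SW)$. A union bound and the Lipschitz property give, with probability at least $1-1/(2n)$, for all such $W$ and $v$,

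$$\|\nabla f(W)^\top v\|\le C\varepsilon_1,\tag{14}$$

$$\big\|\{\nabla f(W)-\nabla f(P_SW)\}^\top v\big\|\le C\varepsilon_1\|\nabla F(QW)-\nabla F(QP_SW)\|+C/n .\tag{15}$$

For $N=\nabla F(QP_SW)$, a fine net is needed only for the at most $rK$ entries of $P_SW$, and $1/4$-nets suffice for $v$ and $w$. So, with probability at least $1-1/(2n)$, for all $W$ in the ball,

$$\|(I-P_S)\nabla f(P_SW)\|\le C\varepsilon_0 .\tag{16}$$

*Localization.* Now let $W$ come from a critical point in the ball. Put $W_v=W-vv^\top W$, and let $e$ be the supremum of $\|\nabla f(W_v)^\top v\|$ over unit vectors $v\perp S$. By (14), $e\le C\varepsilon_1$.

By (11), $\langle\nabla f(W),PW\rangle\le0$ for every orthogonal projector $P$. Use this with $P=vv^\top$ and with $P=I-P_S$. Co-coercivity of $\nabla F$ and (16) give

$$\|\nabla F(QW)-\nabla F(QW_v)\|_F^2\le\beta Be,\qquad\|\nabla F(QW)-\nabla F(QP_SW)\|_F^2\le C\beta B\varepsilon_0 .$$

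Since $P_SW_v=P_SW$, applying (15) and (16) to $W_v$ yields

$$e\le C\varepsilon_0+C\varepsilon_1\sqrt{\beta B}\,\big(\sqrt e+\sqrt{\varepsilon_0}\big).$$

Hence $e\le C(\varepsilon_0+\beta B\varepsilon_1^2)$. ∎

### A.5 Proof of Theorem 5

We first build a deterministic example with $\varepsilon=1$ and $\lambda=\rho$, using the companion matrix familiar from pole placement in control theory. We then realize it with Gaussian data.

*One block.* For $0\le i,j\le m$, put $t_j=2+j/m$ and $R_{ij}=(\rho t_j)^i$. Define

$$M_0=R\operatorname{diag}(\rho t_j)R^{-1},\qquad H_0=RR^\top,\qquad W_0=R^{-\top}\operatorname{diag}(\rho t_j-\rho)R^{-1}\succ0 .$$

Then $H_0W_0+\lambda I=M_0$, and the eigenvalues of $H_0W_0$ lie in $[\lambda,2\lambda]$. For $i<m$, row $i$ of $M_0$ is the $(i+1)$st coordinate vector. So $\|M_0v\|\le\|v\|$ whenever $v$ is orthogonal to the last row of $M_0$.

Write $R=\operatorname{diag}(\rho^i)R_0$, so that $\|R_0\|\le(m+1)3^m$. Row $j$ of $R_0^{-1}$ lists the coefficients of a Lagrange polynomial for the nodes $t_l$, so its $\ell_1$ norm is at most

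$$\prod_{l\ne j}\frac{1+t_l}{|t_j-t_l|}\le\frac{(4m)^m}{j!\,(m-j)!}\le(8e)^m .$$

Thus $H_0$ has condition number at most $(C\rho)^{2m}$.

*The example.* Let $H_1$, $M_1$ and $W_1$ be direct sums of $r-1$ copies of these blocks. They have size $d\times d$. Put $h=\|H_1\|/100$ and

$$H=H_1\oplus h,\qquad M=M_1\oplus\tfrac54\lambda,\qquad f(W)=\tfrac12\operatorname{tr}(WHW^\top)-\langle M^\top,W\rangle$$

on $K\times K$ matrices. The condition number of $H$ is at most $(C\rho)^{2m}$. Let $S$ be spanned by the last rows of the $r-1$ blocks and the last coordinate vector. Then $\dim S=r$ and $\|M(I-P_S)\|\le1$.

*A local minimum.* Let $g_1$ be objective (3) for $(H_1,M_1)$. The gradient of its loss at $W_1$ is $W_1H_1-M_1^\top=-\lambda I$, so $W_1$ is the unique solution of the convex problem. The global minima of $g_1$ are therefore the pairs $(W_1^{1/2}O,W_1^{1/2}O)$ with $O$ orthogonal.

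Split $L$ and $A$ into their first $d$ rows $L_1,A_1$ and their last rows $\ell^\top,a^\top$. Dropping the nonnegative terms that contain $h$,

$$g(L,A)\ge g_1(L_1,A_1)+\tfrac12\ell^\top\big(A_1^\top H_1A_1+\lambda I\big)\ell+\tfrac\lambda2\|a\|^2-\tfrac54\lambda\,\ell^\top a,$$

with equality at $\ell=a=0$. Near the minima of $g_1$ we have $A_1^\top H_1A_1\succeq\frac34\lambda I$. Since $\frac74>\frac{25}{16}$, the quadratic form in $(\ell,a)$ is positive definite there. So these minima, padded with zero rows, form a compact set $\mathcal O$ on which $g$ is constant and strictly smaller than at all other nearby points.

*It is not global.* Let $(\sigma,u)$ be the smallest eigenpair of $W_1$. Then $\sigma\|H_1\|\le\|H_1^{1/2}W_1H_1^{1/2}\|\le2\lambda$. Removing $\sigma uu^\top$ from $W_1$ frees one unit of rank and raises the objective by $\frac12\sigma^2u^\top H_1u\le2\lambda^2/\|H_1\|$. Spending that rank on the last diagonal entry lowers the objective by $\lambda^2/(32h)>3\lambda^2/\|H_1\|$.

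This conclusion survives small perturbations of $M$. The minimum over a small compact neighborhood of $\mathcal O$ remains in its interior, and its value remains above that of the competitor just constructed.

*Gaussian realization.* Choose $\Theta$ with $\Theta\Theta^\top=MP_SM^\top$, and let $\Psi=M(I-P_S)M^\top\preceq I$. Divide both factors by $\sqrt\varepsilon$ and the objective by $\varepsilon^2$. Objective (3) then has penalty $\rho$ and loss

$$\tfrac12\operatorname{tr}(WHW^\top)-\langle N^\top,W\rangle,\qquad N=Y^\top Q/\sqrt p .$$

Let $\Xi$ be the matrix of response noises, and choose $Q=[Q_1,Q_2]$ as in A.4. The signal part of $Y$ is orthogonal to $Q_2$, and the $p$ rows of $Q^\top\Xi$ are independent $\mathcal N(0,\Psi)$. By the law of large numbers, in probability,

$$NN^\top\to\Theta\Theta^\top+\Psi=MM^\top,\qquad\|Y^\top Q_2\|/\sqrt p\to\|\Psi\|^{1/2}\le1 .$$

If $W^\top v=0$, the transposed gradient applied to $v$ is $-Nv$. The second limit therefore gives (4) at level $(1+o(1))\varepsilon$ in the original scale.

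Since $M$ is invertible, the first limit allows an orthogonal change of the feature basis that turns $N$ into $[M',0]$, where

$$M'=(NN^\top)^{1/2}(MM^\top)^{-1/2}M\to M .$$

In this basis, setting the last $p-K$ rows of $L$ to zero never increases the objective. The non-global local minimum of the $K\times K$ problem for $M'$, padded with zero rows, is therefore a non-global local minimum of (2). ∎
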